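\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\In}{In}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\allowdisplaybreaks

\title{A Nyquist Min-Cut Theorem for Exact Dynamic Average Consensus of Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the communication rate needed for dynamic average consensus with zero steady-state error when the differences between the reference signals are bounded and bandlimited to $[-\Omega,\Omega]$. The agents exchange noiseless real scalars over an arbitrary directed network of point-to-point or broadcast channels. We consider continuous time-triggered protocols, and event-triggered protocols whose messages are affine once a bounded number of binary decisions per unit time is given. Within these classes, exact tracking is possible if and only if every cut of the network carries at least the Nyquist rate $\Omega/\pi$. Sufficiency is proved with a linear protocol that uses a common clock, growing memory and exact arithmetic, and that is robust to the initialization of its memory. Thus an agent that relays for others need not broadcast faster than the Nyquist rate of a single signal. For bounded bandlimited signals on a known strongly connected graph, we also construct internally stable time-invariant estimators that attain any prescribed accuracy with one broadcast scalar per sample, at any sampling rate above Nyquist.
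\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that each of $n$ agents measures a scalar reference signal $\phi_i(t)$ and that all of them need the average $\bar\phi(t)=\frac1n\sum_i\phi_i(t)$ in real time. This is the dynamic average consensus problem, which underlies many methods of distributed estimation, coordination and optimization \cite{Tutorial}. An algorithm is \emph{exact} if every agent's error tends to zero. We ask how much communication exactness requires.

The classical linear estimators are exact for constant signals \cite{Freeman}, for signals with a known model \cite{Bai}, or for signals with vanishing higher-order differences \cite{Zhu}. Sliding-mode estimators need no model, but they communicate continuously \cite{Chen,EDCHO}. Event-triggered communication was brought to the problem in \cite{Kia}, with a residual error. George, Yi and Yang \cite{GYY} proposed an event-triggered algorithm designed to be exact, free of Zeno behavior, and robust to initialization errors and network disruptions. They assume bounds only on the differences between signals and on the derivatives of these differences. A later triggering rule aims at a uniform minimum inter-event time \cite{Xu}. These works analyze particular algorithms, and they do not identify the least rate at which exact tracking is possible.

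Bandlimited signals are a natural class in which to seek that rate. They need no model, and they include the sinusoids simulated in \cite{GYY}. The closest earlier result is due to Van Scoy, Freeman and Lynch \cite{VanScoy}, who combine a predictor with a cascade of consensus steps. In exact arithmetic their error can be made arbitrarily small, even on switching graphs, but the number of scalars sent per sample grows as the error is reduced.

On a fixed graph one could replace the cascade by finite-time consensus \cite{Sundaram}, or gather each sum at one agent and then distribute it. On point-to-point links the latter costs $2(n-1)$ transmissions per sample \cite{Patarasuk}, which can be nearly twice what the cuts of the network demand. Network coding attains the cut bound for distributing one source \cite{Ahlswede,Koetter}. For sums over a finite alphabet that several terminals require, however, the cut bound is in general not attainable \cite{Rai,Ramamoorthy}.

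We show that the cut bound is the right answer for exact tracking. Let $\kappa$ be the smallest number of real scalars per unit time that a cut can carry, and let $\Omega$ be the bandwidth of the signal differences. The contributions are as follows.
\begin{itemize}
\item If $\kappa<\Omega/\pi$, no continuous time-triggered protocol is exact. Neither is any piecewise-affine event-triggered protocol that makes boundedly many decisions per unit time (Section~\ref{sec:lower}).
\item If $\kappa\ge\Omega/\pi$, a linear time-triggered protocol is exact, given a common clock and exact arithmetic. If the inequality is strict and the agents have distinct labels, it needs no prior knowledge of the network or of $\Omega$, and it tolerates finitely many network changes (Section~\ref{sec:exact}).
\item For bounded bandlimited signals on a known strongly connected graph, internally stable time-invariant estimators attain any prescribed accuracy. Each agent broadcasts only its estimate, at any fixed rate above $\Omega/\pi$ (Section~\ref{sec:lti}).
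\end{itemize}
The main step is Theorem~\ref{thm:block}. It shows that gathering and distributing can share the same transmissions if an arbitrarily small error is allowed. Proposition~\ref{prop:zero} shows that error-free linear codes on point-to-point links cannot do this.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

The vector of ones is $\mathbf 1$, and $\sinc t=\sin(\pi t)/(\pi t)$. For $\Omega>0$, let $\B_\Omega$ be the space of bounded continuous functions $f:\R\to\R$ whose distributional Fourier transform is supported in $[-\Omega,\Omega]$. We fix a Schwartz function $\psi\in\B_1$ with $\psi(0)=1$. The following classical facts are used.

\emph{Bernstein's inequality:} if $f\in\B_\Omega$, then $\|f^{(q)}\|_\infty\le\Omega^q\|f\|_\infty$.

\emph{The sampling theorem:} if $f\in\B_\Omega\cap L^2$, $\Omega h\le\pi$ and $t_l=t_0+lh$, then $f(t)=\sum_{l\in\mathbb Z}f(t_l)\sinc((t-t_l)/h)$.

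\emph{The Borsuk--Ulam theorem:} a continuous map from the boundary of $[-1,1]^D$ to $\R^d$, with $d<D$, takes the same value at some pair of points $\pm y$.

\emph{Runge's theorem:} if $\mathcal K\subset\mathbb C$ is compact with connected complement, every function holomorphic near $\mathcal K$ is a uniform limit of polynomials on $\mathcal K$.

\subsection*{Network Model}

The agents form the set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and communicate over a finite set $\mathcal E$ of noiseless channels. Channel $e$ has a sender $s(e)$, a nonempty set of receivers $R(e)\subseteq\mathcal V\setminus\{s(e)\}$, and a rate $r_e>0$ measured in real scalars per unit time. A point-to-point link has one receiver. In a \emph{broadcast network}, each agent has one channel, which all its out-neighbors hear.

For $\emptyset\ne S\subsetneq\mathcal V$, the corresponding cut is $\partial S=\{e:s(e)\in S,\ R(e)\not\subseteq S\}$. The \emph{min-cut rate} is
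\begin{equation}\label{eq:kappa}
\kappa=\min_{\emptyset\ne S\subsetneq\mathcal V}\ \sum_{e\in\partial S}r_e .
\end{equation}

\begin{remark}\label{rem:broadcast}
We have $\kappa>0$ exactly when the network is strongly connected. In a strongly connected broadcast network, $\kappa$ is the smallest of the agents' rates. Indeed, every cut contains a channel, and $\partial\{i\}$ contains only the channel of agent $i$.
\end{remark}

\section{Problem Formulation}\label{sec:problem}

As in \cite{GYY}, only differences between signals are constrained.

\begin{assumption}\label{as:signals}
The signals $\phi_i:\R\to\R$ are continuous, and $\phi_i-\phi_j\in\B_\Omega$ for all $i,j$.
\end{assumption}

A \emph{protocol} is a deterministic causal rule that starts at time $0$ from a given state. What agent $i$ sends at time $t$, and its estimate $x_i(t)$, are determined by $\phi_i$ on $[0,t]$ and by the values, channels and times of the scalars it has received. Let $N_e(t)$ count the scalars sent on $e$ during $[0,t]$. The protocol \emph{respects the rates} if
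\begin{equation}\label{eq:rates}
\limsup_{t\to\infty}N_e(t)/t\le r_e,\qquad e\in\mathcal E,
\end{equation}
for all signals satisfying Assumption~\ref{as:signals}. It is \emph{exact} if $x_i(t)-\bar\phi(t)\to0$ for all $i$ and all such signals.

An unrestricted encoder can pack the digits of many samples into one real number or one event time. Counting scalars is therefore meaningful only under a regularity condition. We give the signals the topology of uniform convergence on compact intervals.

\begin{assumption}\label{as:regular}
The protocol is of one of two types.

(a) The transmission times do not depend on the signals. Every transmitted scalar and every $x_i(t)$ depends continuously on the signals.

(b) There is a constant $C_0$ such that, for each $t$, the signal space has a partition into at most $2^{C_0(t+1)}$ Borel cells. On each cell, the transmission times of every channel in $[0,t]$ are fixed, and the scalars sent at these times agree with affine functions of the signals. The estimates are Borel functions of the signals.
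\end{assumption}

Type (b) allows arbitrary Borel triggering rules evaluated on a clock of fixed period. It contains the fixed-step Euler implementation of the algorithm in \cite{GYY}: once the trigger outcomes and the signs of the disagreements are given, its gains and messages are affine in the signals. Neither type limits memory or local sampling.

\section{Necessary Communication Rate}\label{sec:lower}

The lower bound is a dimension count in the spirit of \cite{Landau}. The use of the Borsuk--Ulam theorem against continuous encoders follows \cite{DeVore}. Some care is needed because exactness does not require convergence to be uniform over the signals.

\begin{theorem}\label{thm:lower}
If $\kappa<\Omega/\pi$, then no protocol that satisfies Assumption~\ref{as:regular} and respects the rates is exact.
\end{theorem}

\begin{proof}
Choose $h$ with $\kappa<1/h<\Omega/\pi$, and $\theta$ with $\kappa h<\theta<1$. Put $g(t)=\sinc(t/h)\,\psi((\Omega-\pi/h)t)$. For $a$ in the compact product space $Q=[-1,1]^{\mathbb N}$, define
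\[
f_a(t)=\sum_{l\ge1}a_l\,g(t-lh).
\]
Since $g\in\B_\Omega$ decays rapidly, $f_a\in\B_\Omega$ and the map $a\mapsto f_a$ is continuous. Moreover, $f_a(lh)=a_l$ for $l\ge1$.

Let $S$ attain the minimum in \eqref{eq:kappa}. Give one agent of $S$ the signal $nf_a$ and all other agents the signal zero, so that $\bar\phi(lh)=a_l$. Fix $j\notin S$. The estimate $x_j$ on $[0,t]$ is determined by the transmissions on $\partial S$ during $[0,t]$. Let $N(t)$ be their number.

For $\delta>0$ and $L_0\in\mathbb N$, let $Z_{L_0}$ be the set of $a\in Q$ such that
\[
N(Lh)\le\theta L\quad\text{and}\quad|x_j(Lh)-a_L|\le\delta
\]
for all integers $L>L_0$. If the protocol is exact and respects the rates, then $Q=\bigcup_{L_0}Z_{L_0}$ for every $\delta$. We show that this is impossible.

\emph{Type (a).} Take $\delta=1/2$. The sets $Z_{L_0}$ are closed, so one of them has an interior point $a^*$ by Baire's theorem. For some $L_1\ge L_0$, this set contains every $a$ that agrees with $a^*$ in the first $L_1$ coordinates. Choose $L$ with $\theta L<L-L_1$. Let $(a_{L_1+1},\dots,a_L)$ range over the boundary of the cube, and keep the other coordinates equal to those of $a^*$.

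The scalars sent on $\partial S$ up to time $Lh$ define a continuous map into a space of dimension less than $L-L_1$. Hence two antipodal points produce the same scalars, and so the same $x_j$ on $[0,Lh]$. These points differ by $2$ in some coordinate $l$. Both values of $a_l$ lie within $1/2$ of $x_j(lh)$, a contradiction.

\emph{Type (b).} Give $Q$ the product of uniform probability measures, and let $\delta\le1/2$. For large $L$, put $D=L-L_0$ and $q=D-\lfloor\theta L\rfloor\ge1$. Fix all coordinates other than $a_{L_0+1},\dots,a_L$. Let $X\subseteq[-1,1]^D$ be the part of the resulting section of $Z_{L_0}$ that lies in one cell of the partition at time $Lh$.

On $X$, the scalars sent on $\partial S$ up to time $Lh$ are given by an affine map of rank at most $\lfloor\theta L\rfloor$. Choose a $q$-dimensional subspace $U$ in the kernel of its linear part. Two points of $X$ that differ by an element of $U$ give the same $x_j$ on $[0,Lh]$, so they differ by at most $2\delta$ in each coordinate. Thus each slice of $X$ parallel to $U$ lies in a ball of radius $2\delta\sqrt D$. The projection of $X$ onto $U^\perp$ lies in a ball of radius $\sqrt D$.

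Comparison with the Gaussian integral shows that a $d$-dimensional ball of radius $\sqrt D$ has volume at most $(2\pi)^{d/2}e^{D/2}$. By Fubini's theorem,
\[
\operatorname{vol}X\le(2\delta)^q(2\pi)^{D/2}e^D\le(2\delta)^q\,7^D .
\]
Summing over the cells and integrating over the fixed coordinates gives
\[
\Pr(Z_{L_0})\le2^{C_0(Lh+1)}\,7^L\,(2\delta)^{(1-\theta)L-L_0}.
\]
Choose $\delta$ so that $7\cdot2^{C_0h}(2\delta)^{1-\theta}<1$, and let $L\to\infty$. Every $Z_{L_0}$ then has probability zero, so these sets do not cover $Q$.
\end{proof}

\section{Exact Dynamic Average Consensus at the Min-Cut Rate}\label{sec:exact}

\subsection{Block Averaging Algorithm}

We first consider a finite problem. Communication proceeds in rounds over $p$ \emph{unit channels}, each of which carries one scalar per round. Parallel channels are allowed. A transmitted scalar may depend on the sender's data and on what the sender received in earlier rounds. We write $\In(i)$ for the set of unit channels that agent $i$ hears.

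\begin{theorem}\label{thm:block}
Suppose that every cut contains at least $k\ge1$ of the $p$ unit channels. For every integer $T\ge1$ and every $\delta>0$ there is a linear algorithm with $T+p-1$ rounds and the following property. If each agent $i$ starts with $u_i\in\R^{kT}$, and $\bar u=\frac1n\sum_ju_j$, then agent $i$ ends with a vector $\hat u_i$ such that
\begin{equation}\label{eq:block}
\|\hat u_i-\bar u\|_\infty\le\delta\max_j\|u_j-u_i\|_\infty .
\end{equation}
\end{theorem}

The number of rounds does not depend on $\delta$. For large $T$, the network produces almost $k$ averages per round.

\begin{proof}
The proof has four steps. The first three construct local equations whose solution nearly averages one batch of $k$ numbers per agent. These equations contain algebraic loops. The fourth step solves them causally for $T$ batches.

\emph{Step 1: a code for one source.} This step is the algebraic multicast argument of \cite{Koetter}. Fix an agent $\rho$. Let $K\in\R^{p\times p}$ have free entries $K_{ef}$ when $s(e)\ne\rho$ and $f\in\In(s(e))$, and zeros elsewhere. Let $J\in\R^{p\times k}$ have free rows when $s(e)=\rho$, and zero rows elsewhere. Put $P=(I-K)^{-1}J$, with rows $P_e$. We claim that the free entries can be chosen so that $I-K$ is invertible and, for each $i\ne\rho$, the rows $P_f$ with $f\in\In(i)$ have rank $k$.

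Fix $i\ne\rho$. A set of channels that meets every path from $\rho$ to $i$ contains $\partial S$, where $S$ is the set of agents reachable from $\rho$ without those channels. It therefore has at least $k$ elements. By Menger's theorem there are $k$ simple paths from $\rho$ to $i$, no two of which share a channel. Set $K_{ef}=1$ when $f$ immediately precedes $e$ on a path. Let the row of $J$ at the first channel of path $l$ be the $l$th unit vector, and set all other entries to zero. Then $K$ is nilpotent, and the rows of $P$ at the last channels of the paths form the identity matrix.

Thus, for each $i\ne\rho$, some $k\times k$ minor of $P$ with rows in $\In(i)$ is a nonzero rational function of the free entries. Any point at which $I-K$ is invertible and all these minors are nonzero proves the claim.

\emph{Step 2: equations that force agreement.} Now regard all row vectors $P_e\in\R^{1\times k}$, scalars $K_{ef}$ with $f\in\In(s(e))$, and column vectors $D_{if}\in\R^k$ with $f\in\In(i)$ as independent parameters. Consider the following equations in the unknowns $m\in\R^p$ and $y_1,\dots,y_n\in\R^k$:
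\begin{align}
m_e-P_ey_{s(e)}-\!\!\sum_{f\in\In(s(e))}\!\!K_{ef}\bigl(m_f-P_fy_{s(e)}\bigr)&=0,\label{eq:chan}\\
\sum_{f\in\In(i)}D_{if}\bigl(P_fy_i-m_f\bigr)&=0.\label{eq:node}
\end{align}
There is one equation \eqref{eq:chan} for each channel and one block \eqref{eq:node} for each agent. Let $M$ be the square matrix of this system. For all parameter values, its kernel contains the $k$-dimensional space
\[
\mathcal C=\{(m,y):\ y_i=v,\ m_e=P_ev\text{ for all }i,e;\ v\in\R^k\}.
\]
Let $M_\rho$ be obtained from $M$ by deleting the columns of $y_\rho$ and the rows \eqref{eq:node} of agent $\rho$.

Take $K$ and $P$ from Step 1, and choose the $D_{if}$ so that $\sum_fD_{if}P_f=I$ for $i\ne\rho$. When $y_\rho=0$, equations \eqref{eq:chan} reduce to $(I-K)m=0$, so $m=0$. Equations \eqref{eq:node} then give $y_i=0$ for $i\ne\rho$. Hence $\det M_\rho$ is a nonzero polynomial in the parameters. This holds for every $\rho$, so we can fix parameters for which $M_1,\dots,M_n$ are all invertible.

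For these parameters, $\ker M=\mathcal C$. Let the $k$ rows of $\Lambda=[\Lambda_0\ \Lambda_1\ \cdots\ \Lambda_n]$ be a basis of the left kernel of $M$. Here $\Lambda_0$ multiplies \eqref{eq:chan}, and $\Lambda_i\in\R^{k\times k}$ multiplies block $i$ of \eqref{eq:node}. Each $\Lambda_i$ with $i\ge1$ is invertible. Indeed, if $v^\top\Lambda_i=0$, then $v^\top\Lambda$ is a linear relation among the rows of $M$ that remain in $M_i$. Those rows are independent, so $v^\top\Lambda=0$ and $v=0$.

\emph{Step 3: a small leak selects the average.} Given one batch of data $v_1,\dots,v_n\in\R^k$, replace \eqref{eq:node} by
\begin{equation}\label{eq:leak}
\sum_{f\in\In(i)}D_{if}\bigl(P_fy_i-m_f\bigr)+\gamma\Lambda_i^{-1}(y_i-v_i)=0 .
\end{equation}
This is a matrix form of the leak used in \cite{Freeman,GYY}. Multiplying the system \eqref{eq:chan}, \eqref{eq:leak} by $\Lambda/\gamma$ gives
\begin{equation}\label{eq:sum}
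\textstyle\sum_iy_i=\sum_iv_i .
\end{equation}
Since $\Lambda_1$ is invertible, replacing block $1$ of \eqref{eq:leak} by \eqref{eq:sum} gives an equivalent system whenever $\gamma\ne0$.

At $\gamma=0$, the equations of this new system other than \eqref{eq:sum} define $\mathcal C$. The new system is therefore nonsingular at $\gamma=0$, with solution $y_i=\frac1n\sum_jv_j$. By continuity, \eqref{eq:chan}, \eqref{eq:leak} is nonsingular for small $\gamma>0$, and the linear map from the data to each $y_i$ tends to the averaging map as $\gamma\to0$.

The matrices $\sum_fD_{if}P_f+\gamma\Lambda_i^{-1}$ are invertible for all but finitely many $\gamma$. Avoiding those values, we solve \eqref{eq:leak} as
\begin{equation}\label{eq:decode}
y_i=Y_i\bigl(v_i,(m_f)_{f\in\In(i)}\bigr),
\end{equation}
with $Y_i$ linear. Substitution in \eqref{eq:chan} gives
\begin{equation}\label{eq:loop}
m=Hm+\beta .
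\end{equation}
Here $H_{ef}=0$ unless $f\in\In(s(e))$, and $\beta_e$ is a linear function of $v_{s(e)}$. The matrix $A=I-H$ is invertible because the full system is nonsingular.

\emph{Step 4: solving the loop causally.} Split each $u_i$ into $T$ batches, and let $\beta(1),\dots,\beta(T)$ be the corresponding vectors in \eqref{eq:loop}. The sender of $e$ knows every $\beta_e(t)$ from the start. For $\eta>0$, define
\begin{equation}\label{eq:anticausal}
m(t)=\sum_{l=0}^{T-t}\eta^lA^{-l-1}\beta(t+l),\qquad t=1,\dots,T.
\end{equation}
Then $m(t)\to A^{-1}\beta(t)$ as $\eta\to0$. Also, for $t<T$,
\begin{equation}\label{eq:forward}
m(t+1)=\eta^{-1}\bigl(m(t)-Hm(t)-\beta(t)\bigr).
\end{equation}
Once $m(t)$ has been sent, the sender of $e$ can evaluate entry $e$ of \eqref{eq:forward}. So $m(2),\dots,m(T)$ cost one round each.

It remains to produce $m(1)$. By the Cayley--Hamilton theorem, each $A^{-l-1}$ is a polynomial in $H$ of degree less than $p$. Hence
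\[
m(1)=\sum_{q=0}^{p-1}H^q\zeta_q,
\]
where each $\zeta_q$ is a linear combination of $\beta(1),\dots,\beta(T)$ with scalar coefficients. Entry $e$ of $\zeta_q$ is thus known to $s(e)$. In round $1$ the agents send $\zeta_{p-1}$. In round $l=2,\dots,p$ they send $H$ times the previous vector, plus $\zeta_{p-l}$. The vector sent in round $p$ is $m(1)$, and the total number of rounds is $T+p-1$.

Agent $i$ applies \eqref{eq:decode} to each of its batches and the corresponding $m(t)$. The result has the form $\sum_jG_{ij}u_j$. Taking first $\gamma$ and then $\eta$ small makes every $G_{ij}$ as close to $I/n$ as desired. Finally, agent $i$ multiplies its result by $(\sum_jG_{ij})^{-1}$. The new matrices $G'_{ij}$ are still arbitrarily close to $I/n$, and $\sum_jG'_{ij}=I$. Therefore
\[
\hat u_i-\bar u=\sum_j\bigl(G'_{ij}-I/n\bigr)(u_j-u_i),
\]
which gives \eqref{eq:block}.
\end{proof}

\begin{remark}
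For small $\eta$ the recursion \eqref{eq:forward} is unstable, and \eqref{eq:anticausal} selects a bounded solution by using later data. This is the idea of stable inversion \cite{Devasia}. The initial condition is computed by a matrix polynomial, as in finite-time consensus \cite{Sundaram}, but only once for all $T$ batches.
\end{remark}

\subsection{Tracking Algorithm}

As in \cite{VanScoy}, prediction compensates for the time spent on communication. Put $\sigma_b=1$ if $\kappa>\Omega/\pi$, and $\sigma_b=1+b^{-1/4}$ if $\kappa=\Omega/\pi$.

Time is divided into blocks $[\tau_b,\tau_{b+1})$, $b\ge1$, with $\tau_1=1$. Block $b$ consists of $b^2$ rounds, each of length $b+\sqrt b$. From the start of a round, channel $e$ sends $c_e=\lfloor\sigma_bbr_e\rfloor$ scalars at spacing $1/(\sigma_br_e)$. It thus acts as $c_e$ unit channels. The first $b$ rounds are reserved for Section~\ref{sec:impl}. Define
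\[
p_b=\sum_ec_e,\quad k_b=\min_S\sum_{e\in\partial S}c_e,\quad T_b=b^2-b-p_b+1 .
\]
For the finitely many $b$ with $k_b<1$ or $T_b<2$, no data are sent. The agents use $x_i=\phi_i$ in the blocks that follow these, and also before time $\tau_2$.

For every other $b$, let $t_1,\dots,t_{k_bT_b}$ be equally spaced points running from $\tau_{b+1}-b$ to $\tau_{b+2}+b$, and let $h_b$ be their spacing. Choose an integer $q_b\ge1$ with
\begin{equation}\label{eq:qb}
\bigl(b(\tau_{b+2}+b)\bigr)^{q_b}/q_b!\le2^{-b}.
\end{equation}
Let $\mathcal P_bf$ be the polynomial of degree less than $q_b$ that interpolates $f$ at $q_b$ fixed distinct points of $[\tau_b-1,\tau_b]$. Agent $i$ proceeds as follows.
\begin{enumerate}
\item It forms the predictions $u_{i,l}=(\mathcal P_b\phi_i)(t_l)$ for $1\le l\le k_bT_b$.
\item In the last $b^2-b$ rounds of block $b$, it runs the algorithm of Theorem~\ref{thm:block} with $\delta=2^{-b}$ and obtains $\hat u_i$.
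\item Throughout block $b+1$, it outputs
\begin{equation}\label{eq:output}
x_i(t)=\phi_i(t)+\sum_{l=1}^{k_bT_b}(\hat u_{i,l}-u_{i,l})\,g_b(t-t_l),
\end{equation}
where $g_b(t)=\sinc(t/h_b)\,\psi(t/\sqrt b)$.
\end{enumerate}
This protocol is linear and time-triggered, so it is of both types in Assumption~\ref{as:regular}.

\subsection{Convergence Result}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge\Omega/\pi$, and let the agents share a clock. The protocol above respects the rates. Under Assumption~\ref{as:signals}, for any initial contents of the agents' data memories and every $q>0$,
\[
x_i(t)-\bar\phi(t)=O(t^{-q}),\qquad i\in\mathcal V .
\]
If $\kappa>\Omega/\pi$, then consecutive scalars on each channel $e$ are at least $1/r_e$ apart.
\end{theorem}

\begin{proof}
A scalar sent on $e$ in block $b$ is followed by a gap of at least $1/(\sigma_br_e)$. Since $\sigma_b\to1$, this proves \eqref{eq:rates} and the last assertion. Nothing stored before time $\tau_b-1$ affects the output in block $b+1$, so the initial memory is irrelevant.

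We have $k_b=\sigma_b\kappa b+O(1)$, $T_b=b^2+O(b)$ and $\tau_{b+2}-\tau_{b+1}=b^3(1+O(b^{-1/2}))$. Hence
\[
1/h_b=\sigma_b\kappa\bigl(1+O(b^{-1/2})\bigr).
\]
With either definition of $\sigma_b$, it follows that for all large $b$
\begin{equation}\label{eq:margin}
\Omega+b^{-1/2}\le\pi/h_b\quad\text{and}\quad\Omega\le b .
\end{equation}

Let $f\in\B_\Omega$. Each $t_l$ is within $\tau_{b+2}+b$ of every interpolation point. The Lagrange remainder formula, Bernstein's inequality and \eqref{eq:qb} give
\begin{equation}\label{eq:pred}
|(\mathcal P_bf)(t_l)-f(t_l)|\le2^{-b}\|f\|_\infty .
\end{equation}
Put $\varphi=\max_{i,j}\|\phi_i-\phi_j\|_\infty$. Applying \eqref{eq:pred} to $\phi_j-\phi_i$ shows that $\|u_j-u_i\|_\infty\le2\varphi$.

Now fix $i$ and take $f=\bar\phi-\phi_i$. Then $f\in\B_\Omega$, $\|f\|_\infty\le\varphi$ and $\bar u_l-u_{i,l}=(\mathcal P_bf)(t_l)$. From \eqref{eq:block} and \eqref{eq:pred},
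\begin{equation}\label{eq:samples}
|\hat u_{i,l}-u_{i,l}-f(t_l)|\le3\cdot2^{-b}\varphi .
\end{equation}

Fix $t$ in block $b+1$, and extend the grid $t_l$ to all $l\in\mathbb Z$. The function $t'\mapsto f(t')\psi((t-t')/\sqrt b)$ is square integrable and has bandwidth at most $\Omega+b^{-1/2}$. By \eqref{eq:margin}, the sampling theorem applies to it. Evaluation at $t'=t$ gives
\[
f(t)=\sum_{l\in\mathbb Z}f(t_l)\,g_b(t-t_l).
\]
The grid points omitted from \eqref{eq:output} are farther than $b$ from $t$. With \eqref{eq:samples}, we obtain
\begin{align*}
|x_i(t)-\bar\phi(t)|\le{}&3\cdot2^{-b}\varphi\,k_bT_b\|\psi\|_\infty\\
&+\varphi\sum_{l:\,|t-t_l|>b}\bigl|\psi\bigl((t-t_l)/\sqrt b\bigr)\bigr| .
\end{align*}
Since $\psi$ is a Schwartz function and $h_b\to1/\kappa$, both terms decay faster than every power of $b$, uniformly in $t$. Finally, $t\le\tau_{b+2}=O(b^4)$, which completes the proof.
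\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the main result.

\begin{corollary}\label{cor:main}
For the signals of Assumption~\ref{as:signals}, an exact protocol that satisfies Assumption~\ref{as:regular} and respects the rates exists if and only if
\[
\sum_{e\in\partial S}r_e\ \ge\ \frac{\Omega}{\pi}\qquad\text{for every }\emptyset\ne S\subsetneq\mathcal V .
\]
\end{corollary}

\subsection{Implementation}\label{sec:impl}

With $\sigma_b=1$, the protocol uses neither $\Omega$ nor a bound on the signals. Its only network-wide data are the senders, receivers and integers $c_e$ of the channels. The reserved rounds allow the agents to learn them.

\begin{corollary}\label{cor:distributed}
Suppose that the agents have distinct integer labels and a common clock. Each knows the rates of its outgoing channels and can tell its incoming channels apart. Let the channels deliver in order, with bounded unknown delays. Let the network change finitely many times and end as a disjoint union of strongly connected components.

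Then there is one protocol, with spacing at least $1/r_e$ on each channel of the final network and with no other prior information, that has the following property. In every final component whose signals satisfy Assumption~\ref{as:signals} and whose min-cut rate exceeds $\Omega/\pi$, all agents track the average of that component with error tending to zero.
\end{corollary}

\begin{proof}
In the first round of each block, every sender announces on each outgoing channel its label, a local index of the channel, and $c_e$. Each receiver appends its own label to form a record. In the remaining reserved rounds, the agents forward all records of the current block that they hold. These data are sent at one bit per scalar. Data that do not fit in a round, or that arrive after it, are dropped. An agent that cannot complete a block outputs $\phi_i$ in the next one.

Consider a large $b$, after the last network change. The table of records of a component has $O(\log b)$ bits, so it fits in one round on every channel. The pause of at least $\sqrt b$ at the end of each round exceeds the delays. Since $b\ge n$, all agents of a component learn its table within the reserved rounds. A fixed rule assigns to each table and each $b$ an algorithm of Theorem~\ref{thm:block}, so these agents all select the same one. The interpolation points do not depend on the table. From then on, the component executes the protocol of Theorem~\ref{thm:upper}.
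\end{proof}

\section{Time-Invariant Dynamic Average Consensus Algorithm}\label{sec:lti}

The preceding protocol needs growing memory and absolute time. On a known broadcast network, both can be removed if a prescribed small error is acceptable.

\subsection{Time-Invariant Algorithm}

Let the agents sample their signals and broadcast at the times $lh$. Let $W=[w_{ij}]$ be row stochastic, with $w_{ii}>0$ and, for $j\ne i$, with $w_{ij}>0$ exactly when $i$ hears $j$. Writing $z$ for the delay by one sample, we use
\begin{equation}\label{eq:lti}
x_i=\alpha_i(z)\sum_jw_{ij}x_j+d_i\phi_i .
\end{equation}
Here $d_i$ is a constant. The filter $\alpha_i$ is a real rational function with $\alpha_i(0)=0$ and no pole in the closed unit disc $\overline{\mathbb D}$, so it is stable and strictly causal. Each agent broadcasts only its estimate $x_i$.

\subsection{Convergence Result}

\begin{theorem}\label{thm:lti}
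Let the graph be strongly connected, let $\Omega h<\pi$, and let $\varepsilon>0$. There are filters $\alpha_i$ and constants $d_i$, depending on $W,\Omega,h$ and $\varepsilon$, for which the network \eqref{eq:lti} is internally exponentially stable and
\[
\limsup_{l\to\infty}|x_i(lh)-\bar\phi(lh)|\le\varepsilon\max_j\|\phi_j\|_\infty
\]
for every $i$, all $\phi_1,\dots,\phi_n\in\B_\Omega$, and all initial states.
\end{theorem}

Fix $\vartheta_0\in(\Omega h,\pi)$ and put
\[
\mathcal K=\{z:\ 1/2\le|z|\le2,\ |\arg z|\le\vartheta_0\}.
\]
This compact set has connected complement and does not contain $0$. The next lemma shows that delayed stable feedback can imitate instantaneous feedback on $\mathcal K$. It closes one loop at a time, using a high power as a zero-free factor, a device from strong stabilization \cite{Vidyasagar}.

\begin{lemma}\label{lem:loop}
Let $0<\lambda<1$ and $\eta>0$. There are real rational functions $\alpha_1,\dots,\alpha_n$ without poles in $\overline{\mathbb D}\cup\mathcal K$ such that $\alpha_i(0)=0$, $|\alpha_i-\lambda|<\eta$ on $\mathcal K$, and $\det(I-\diag(\alpha_i)W)$ has no zero in $\overline{\mathbb D}$.
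\end{lemma}

\begin{proof}
Let $\Delta_k$ be the $k$th leading principal minor of $I-\diag(\alpha_i)W$, with $\Delta_0=1$. We show by induction on $k$ that, for every tolerance $\eta$, there are $\alpha_1,\dots,\alpha_k$ as required for which $\Delta_k$ has no zero in $\overline{\mathbb D}$.

By linearity of the determinant in row $k$,
\[
\Delta_k=\Delta_{k-1}(1-\alpha_kF),
\]
where $\Delta_{k-1}F$ is a polynomial in $\alpha_1,\dots,\alpha_{k-1}$. Suppose for a moment that all $\alpha_i$ equal the constant $\lambda$. The principal submatrices of $\lambda W$ are nonnegative with spectral radius less than one. Hence the minors are positive, and the Schur complement formula gives $\Delta_k/\Delta_{k-1}\le1-\lambda w_{kk}<1$. The corresponding value of $F$ therefore lies in $(0,1/\lambda)$.

Apply the induction hypothesis with a sufficiently small tolerance. Then $F$ has no pole in $\overline{\mathbb D}\cup\mathcal K$, and on $\mathcal K$ it satisfies $F\ne0$ and $\operatorname{Re}(1-\lambda F)>0$. By Runge's theorem, there is a polynomial $P$ that approximates
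\[
\frac{\log(1-\lambda F(z))}{zF(z)}
\]
on $\mathcal K$ as closely as desired. By conjugate symmetry, $P$ can be taken real. For a large integer $q$, set
\[
U=\Bigl(1+\frac{zFP}{q}\Bigr)^{q},\qquad\alpha_k=\frac{1-U}{F}.
\]
The binomial expansion shows that $\alpha_k$ is $z$ times a polynomial in $z$ and $F$. It thus vanishes at $0$ and has no pole in $\overline{\mathbb D}\cup\mathcal K$. If $q>\max_{\overline{\mathbb D}}|zFP|$, then $\Delta_k=\Delta_{k-1}U$ has no zero in $\overline{\mathbb D}$.

As $q\to\infty$, $U$ tends uniformly on $\mathcal K$ to $\exp(zFP)$, which is as close to $1-\lambda F$ as desired. Hence $|\alpha_k-\lambda|<\eta$ on $\mathcal K$ for suitable $P$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
Let $\mu$ be the positive stationary distribution of $W$, and put $d_i=(1-\lambda)/(n\mu_i)$. Since $W^l\to\mathbf 1\mu^\top$, we have
\[
(I-\lambda W)^{-1}\diag(d_i)\to\tfrac1n\mathbf 1\mathbf 1^\top\quad\text{as }\lambda\uparrow1 .
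\]
Let $\varepsilon'>0$. Choose $\lambda$ close to $1$, and then $\eta$ small in Lemma~\ref{lem:loop}, so that every entry of
\[
E(z)=\bigl(I-\diag(\alpha_i(z))W\bigr)^{-1}\diag(d_i)-\tfrac1n\mathbf 1\mathbf 1^\top
\]
has modulus at most $\varepsilon'$ on $\mathcal K$.

Take minimal realizations of the $\alpha_i$, with state matrices $A_i$. The closed-loop state matrix $A_{\rm cl}$ satisfies
\[
\det(I-zA_{\rm cl})=\Delta_n(z)\prod_i\det(I-zA_i).
\]
This has no zero in $\overline{\mathbb D}$, so the network is internally exponentially stable. Up to a decaying transient, the error is therefore the response of $E$ to the two-sided sequence of signal samples.

Fix a smooth function $\chi$ that equals one near $[-\Omega,\Omega]$ and has compact support in $\{\omega:|\omega|h<\vartheta_0\}$. On $\B_\Omega$, the filter $E$ acts as convolution with the inverse Fourier transform of $\chi(\omega)E(e^{-\mathrm i\omega h})$. By Cauchy's estimates on $\mathcal K$, the entries of this function and their first two derivatives are $O(\varepsilon')$. Each entry of the convolution kernel thus has $L^1$ norm at most $C\varepsilon'$, where $C$ depends only on $\chi$, $h$ and $\vartheta_0$. Taking $\varepsilon'=\varepsilon/(nC)$ completes the proof.
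\end{proof}

\begin{remark}\label{rem:noise}
Internal stability gives a finite gain from channel noise to the estimates, but we prove no useful bound on that gain. Some growth in sensitivity is unavoidable, by the waterbed effect \cite{Francis}. In any stable linear time-invariant estimator whose messages take one sample to arrive, $E_{ij}(0)=-1/n$ for $i\ne j$. If $|E_{ij}|\le\varepsilon$ on a fraction $\nu=\Omega h/\pi$ of the unit circle, Jensen's formula gives $\max_{|z|=1}|E_{ij}|\ge(n\varepsilon^\nu)^{-1/(1-\nu)}$. This holds however many scalars are sent.
\end{remark}

\section{Examples}\label{sec:examples}

\emph{Broadcast networks.} By Remark~\ref{rem:broadcast} and Corollary~\ref{cor:main}, the least rate for each agent is $\Omega/\pi$ on every strongly connected graph, whatever its size. In the ten-agent simulation of \cite{GYY}, the highest frequency is $\Omega=11/4$, so $\Omega/\pi\approx0.875$. By Corollary~\ref{cor:distributed}, one broadcast per agent per unit time gives zero steady-state error in both components that remain after the link failure in that simulation. The reported triggering frequencies correspond to between $250$ and $440$ broadcasts per agent per unit time. That experiment measures a short transient, however, and our result is asymptotic.

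\emph{The directed ring.} If all $n$ links have rate $r$, then $\kappa=r$. Exact tracking is therefore possible with $n$ transmissions per Nyquist interval in the whole network. Gathering and distributing need $2(n-1)$. That count is familiar from all-reduce algorithms \cite{Patarasuk}, and the following argument shows that it applies to every error-free linear code.

\begin{proposition}\label{prop:zero}
Suppose that every channel has one receiver. A linear algorithm with a fixed schedule that gives every agent the exact average of arbitrary vectors $u_1,\dots,u_n\in\R^N$ sends at least $2(n-1)N$ scalars.
\end{proposition}

\begin{proof}
Regard all scalars as linear functionals of the data. Let $V_i$ be the space of functionals of $u_i$, let $V=\bigoplus_iV_i$, and let $Y$ be the span of the $N$ averages.

Let $X$ be the span of all messages. A message from agent $i$ is an element of $V_i$ plus a combination of earlier messages. By induction, $X=\bigoplus_i(X\cap V_i)$. Agent $j$ recovers the averages, so $Y\subseteq V_j+X$. Projection onto $V_i$ for $i\ne j$ gives $X\cap V_i=V_i$. Since $j$ is arbitrary, $X=V$. We can therefore select $(n-1)N$ messages that form a basis of $V/Y$.

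If agent $i$ receives $n_i$ scalars, the space of functionals it knows has dimension at most $N+n_i$ and contains $Y$. This space thus contains at most $n_i$ selected messages. Each selected message is known to both its sender and its receiver. Hence $\sum_in_i\ge2(n-1)N$.
\end{proof}

On the ring, Theorem~\ref{thm:block} computes $N$ averages to any positive tolerance with $n(N+n-1)$ scalars. For $n\ge3$ and large $N$, this is less than the bound for zero error. The coefficients of such algorithms must diverge as the tolerance tends to zero, since otherwise a limit of them would contradict Proposition~\ref{prop:zero}. The large gains in Step 4 are therefore necessary for linear block codes at this rate.

\section{Conclusion}\label{sec:conclusion}

For signals with bounded bandlimited differences, and for the protocols of Assumption~\ref{as:regular}, exact dynamic average consensus is possible precisely when every cut carries the Nyquist rate. A linear time-triggered protocol attains this threshold, so event triggering of the type considered cannot lower it. On known broadcast networks, stable time-invariant estimators reach any prescribed accuracy for bounded bandlimited signals with one scalar per sample. These results count real scalars and concern the steady state. They give no practical bounds on transients or word length, and they do not cover persistent switching. Determining the rate region under a bound on the noise gain, and under persistent switching, remains future work.

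\end{document}
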